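# The low-count threshold for estimation and minimization of Kullback–Leibler discrepancy in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothing of $n$ independent Poisson counts is studied under the Kullback–Leibler discrepancy of Hannig and Lee. The means are arbitrary points of an interval $[a,A]$, where $A$ and $1/a$ are $n^{o(1)}$ and $a=o(\log n)$. No smoothness is assumed. Suppose that $A/\log n\to\infty$. The best leading constant in an oracle inequality for a data-driven bandwidth, with remainder $n^{\theta-1}$, $0<\theta<1$, tends to one if and only if $a\log n\to\infty$. It then equals $1+\exp\{-(2+o(1))\sqrt{\max(\theta,1/2)\,a\log n}\}$, and it diverges if $a\log n\to0$. The condition $a\log n\to\infty$ is also necessary and sufficient for uniformly consistent estimation of discrepancies exceeding $n^{\theta-1}$, $1/2<\theta<1$. The threshold and the exact exponent are also found for $A=o(\log n)$, with $a/A$ bounded away from one.

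*Keywords:* Kullback–Leibler discrepancy; Poisson regression; Kernel estimator; Bandwidth selection; Oracle inequality; Minimax lower bound

## 1. Introduction

Hannig and Lee (2006) have proposed to smooth Poisson data with the bandwidth that minimizes an estimate of the Kullback–Leibler (KL) discrepancy. One observes independent counts $y_j\sim\mathcal P(f_j)$, $j=0,\dots,n-1$. Indices are taken modulo $n$, and $|m|$ is the circular distance from $m$ to $0$. Let the kernel $K$ be symmetric, non-increasing on $[0,\infty)$ and zero on $[1,\infty)$, with $K(0)=1$ and $\int K>0$. For $0<h\le1/2$, the estimator and its discrepancy are

$$\hat f^h_j=\sum_m w_my_{j+m},\qquad w_m=\frac{K(|m|/(nh))}{\sum_iK(|i|/(nh))},\qquad \Delta(h)=\frac1n\sum_jl(\hat f^h_j,f_j),\tag{1}$$

where $l(x,\lambda)=\lambda-x+x\log(x/\lambda)$.

The difficulty is that $\Delta(h)$ contains $\log f_j$, which has no unbiased estimator. It is most serious for low counts, and Hannig and Lee handle it by lumping $2k+1$ neighbouring observations. Their consistency theorem, as corrected by Szkutnik and Grzyb (2012), assumes a Lipschitz regression function bounded away from zero and infinity, and $(n\log n)h=o(\min\{(n\log n)^{1/3},k^2\})$. It concerns one sequence of bandwidths at a time, and it excludes the order $nh\asymp n^{2/3}$ that balances bias and variance for Lipschitz functions. It therefore does not say whether a data-driven bandwidth can be as good as the minimizer of $\Delta$, or how low the counts may be.

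For squared loss, unbiased risk estimation gives asymptotically optimal selection without any smoothness (Stone, 1984; Li, 1987; Kneip, 1994). Deledalle (2017) has constructed unbiased estimators, up to additive constants, of the Poisson KL risk with the arguments of $l$ interchanged, and of the analogue of $E\Delta$ in continuous exponential families. He notes that his method does not cover $E\Delta$ for discrete data.

We determine what is possible when it is only known that $a\le f_j\le A$. The bounds may depend on $n$. We assume throughout that

$$|\log a|+|\log A|=o(\log n),\qquad a=o(\log n),\qquad\limsup a/A<1,\tag{2}$$

and that the range is either *wide*, $A/\log n\to\infty$, or *narrow*, $A/\log n\to0$. Fixed bounds $0<a<A$ belong to the narrow case. The borderline order $A\asymp\log n$ is not treated.

For $0<\theta<1$, let $\mathcal E_n(\theta)$ be the infimum of those $\varepsilon\ge0$ for which some selector $\hat h=\hat h(y)$ satisfies

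$$P_f\Big(\Delta(\hat h)\le(1+\varepsilon)\inf_h\Delta(h)+n^{\theta-1}\Big)\ge\frac34\qquad\text{for all }f\in[a,A]^n.\tag{3}$$

For $t>0$, put $\tau=t\log n$ and

$$s_n(t)=\begin{cases}\sqrt{a\tau}&\text{in the wide case},\\[1mm] d\,\operatorname{artanh}\sqrt{a/A},\quad d=\Big\lceil\dfrac{\tau}{\log(A^{-1}\log n)}\Big\rceil,&\text{in the narrow case}.\end{cases}\tag{4}$$

With $s_n=s_n(\max(\theta,1/2))$, we show that $\mathcal E_n(\theta)\to0$ if and only if $s_n\to\infty$, and that then

$$\mathcal E_n(\theta)=\exp\{-(2+o(1))s_n\}.$$

If $s_n\to0$, no selector satisfies (3) even with a bounded $\varepsilon$. The critical mean count is thus of order $1/\log n$ in the wide case, and $(\log\log n/\log n)^2$ for fixed $A$. The same threshold governs consistent estimation of discrepancies exceeding $n^{\theta-1}$, $\theta>1/2$. The lower bounds apply to all procedures. They use rough vectors $f$ and make no claim about smoothness classes.

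The use of approximation for upper bounds, and of nearly indistinguishable priors for lower bounds, comes from the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011). The closest results concern linear functionals of a mixing distribution. Wu and Yang (2019) used Chebyshev polynomials to estimate a support size, and found a rate of the form that appears in our wide case, with different constants in the two bounds. Ali (2026) found, for a latent proportion and fixed bounds on the intensity, an exponent of the form that appears in our narrow case. Bessel functions and complex analysis were used in related problems by Orlitsky et al. (2016) and Polyanskiy and Wu (2019).

Those results concern additive errors, which here would be far larger than a typical discrepancy. In the next section we instead approximate $l$ with a small *relative* error, by a Bregman divergence that can be estimated without bias. For the lower bounds we build signals for which two distant bandwidths are tied, and the tie is broken by a feature of $f$ that the counts do not reveal.

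## 2. Results

### 2.1. Preliminaries

The letters $c,C$ denote positive constants, and $n$ is large. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. An event holds *with high probability* if the probability of its complement decreases faster than any power of $n$, uniformly in $f$. We write $X\prec Y$ if, for every $\delta>0$, with high probability $|X|\le n^\delta Y$ holds simultaneously for all values of the indices involved, in particular for all $h$.

By (2), $A$ and $1/a$ are $n^{o(1)}$, and $s_n(t)=o(\log n)$. In the narrow case $d\to\infty$, $d=o(\log n)$, $d/A\to\infty$ and $(d/A)^d=n^{t+o(1)}$.

A deterministic family of vectors or matrices is called *small* if, for every $k$, it has an $n^{-k}$-net with $n^{O(1)}$ elements. A family of estimators $\hat f^h=W_hy+g_h$ is called *regular* if the family $(W_h,g_h)$ is small, $g_h\in[0,A]^n$, and $W_h$ has non-negative entries, row sums at most $1$ and column sums at most $n^{o(1)}$. The operator norm of $W_h$ is then at most $n^{o(1)}$.

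The kernel family (1) is regular. Indeed, every term of $S_h=\sum_mK(|m|/(nh))\in[1,n]$ is monotone in $h$, so that $\sum_m|w_m(h)-w_m(h')|\le2|S_h-S_{h'}|$. The weights vanish for $|m|\ge nh$, and $S_h\ge c(1+nh)$. Hence

$$w_0\asymp\sum_mw_m^2\asymp\frac1{1+nh},\qquad\sum_m|w_{m+1}-w_m|\le2w_0.\tag{5}$$

**Lemma 1.** *Let $(U_j,V_j)$ be independent pairs of centred random variables, and let $1\le v\le n$. Suppose that, for every fixed $p\ge2$ and uniformly in $j$,*

$$\|V_j\|_p\le n^{o(1)},\qquad\|U_j\|_2+\|U_jV_j\|_2\le n^{o(1)}v,\qquad\|U_j\|_p\le n^{o(1)}v^2.$$

*Let $\omega$ and $\Omega$ range over small families of vectors and matrices, and let $|\Omega|_*$ be the largest Euclidean norm of a row of $\Omega$. Then*

$$\omega^TU\prec v|\omega|+v^2|\omega|_\infty+n^{-1},\qquad U^T\Omega V-EU^T\Omega V\prec v|\Omega|+v^2|\Omega|_*+n^{-1}.$$

**Proof.** For martingale differences $X_j$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives

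$$\Big\|\sum_jX_j\Big\|_p\le C_p\Big\{\Big(\sum_j\|E(X_j^2\mid\mathcal F_{j-1})\|_{p/2}\Big)^{1/2}+n^{1/p}\max_j\|X_j\|_p\Big\}.$$

In particular, the $L^p$ norm of $\sum_{i<j}\Omega_{ji}V_i$ is at most $n^{1/p+o(1)}$ times the norm of the $j$th row. Now apply the inequality to $\omega_jU_j$, to $\Omega_{jj}(U_jV_j-EU_jV_j)$, to $U_j\sum_{i<j}\Omega_{ji}V_i$ and, in reverse order, to $U_j\sum_{i>j}\Omega_{ji}V_i$. The $L^p$ norms of the left-hand sides in the lemma are at most $n^{2/p+o(1)}$ times the right-hand sides. Markov's inequality with a large $p$ proves the assertions on $n^{-6}$-nets. They extend to the whole families, because $|U|(1+|V|)\prec n^3$ and $E|U||V|\le n^{3+o(1)}$. $\square$

For a regular family, we often suppress $h$ and put

$$L(h)=\sum_jl(\hat f_j,f_j),\quad L^*=\inf_hL(h),\quad e=y-f,\quad b=E\hat f-f,\quad Q=|b|^2+|W|^2.$$

Thus $L=n\Delta$ for the kernel family. Taylor's formula and $\log z\le z-1$ give

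$$\frac{(x-\lambda)^2}{2\max(x,\lambda)}\le l(x,\lambda)\le\frac{(x-\lambda)^2}{\lambda}.\tag{6}$$

As in Szkutnik and Grzyb (2012), we use the left inequality together with a bound on the largest count.

**Lemma 2.** *For a regular family, $|\hat f-f|^2\prec L(h)$ and $Q\prec1+L(h)$.*

**Proof.** Since $\|y_j\|_p\le C_p(1+A)$, one has $\max_jy_j\prec1$, and (6) gives the first claim. Next,

$$|\hat f-f|^2=|b|^2+2b^TWe+e^TW^TWe.$$

The mean of this quantity is at least $\min(1,a)Q$. By Lemma 1 with $v=1$, its deviation from the mean is $\prec1+Q^{1/2}$. Hence $Q\prec1+|\hat f-f|^2$. $\square$

### 2.2. An estimator of the discrepancy

Fix $0<t<1$ and write $s=s_n(t)$. With the Chebyshev polynomial $T_d$, define

$$R(z)=\frac{\cos\big(2\sqrt{\tau(z-a)}\big)}{\cosh2s}\quad\text{(wide case)},\qquad R(z)=\frac{T_d\big(\frac{A+a-2z}{A-a}\big)}{\cosh2s}\quad\text{(narrow case)}.\tag{7}$$

These are entire functions with $R(0)=1$ and $|R|\le\epsilon:=1/\cosh2s$ on $[a,A]$. A less accurate choice, which needs neither $a$ nor $A$, is the Bessel function

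$$R(z)=J_0(2\sqrt{\tau z}),\qquad\text{for which we put }\epsilon:=(a\tau)^{-1/4}.\tag{8}$$

Define $r_k$ by $e^zR(z)=\sum_kr_kz^k/k!$. Then $r_0=1$, and $Er_Y=R(\lambda)$ for $Y\sim\mathcal P(\lambda)$. For (8), $r_k$ is the value at $\tau$ of the $k$th Laguerre polynomial.

**Lemma 3.** *There is a non-decreasing sequence $\bar r_k\ge|r_k|$ such that $Z=(1+Y)^2\bar r_Y$ satisfies $\|Z\|_2\le n^{t/2+o(1)}$ and $\|Z\|_p\le n^{t+o(1)}$, for every fixed $p$ and uniformly in $\lambda\le A$.*

**Proof.** The first function in (7) and the function (8) satisfy $|R(z)|\le e^{2\sqrt\tau x}$, where $x=|\operatorname{Im}\sqrt z|$. For the former, use $|\operatorname{Im}\sqrt{z-a}|\le\sqrt a+x$. For the latter, use $|J_0(w)|\le e^{|\operatorname{Im}w|}$. On the circle $|z|=k\ge1$ one has $\operatorname{Re}z=k-2x^2$, so Cauchy's inequality gives

$$|r_k|\le k!\,k^{-k}e^k\max_xe^{2\sqrt\tau x-2x^2}\le3\sqrt k\,n^{t/2}.$$

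One may take $\bar r_k=3\sqrt{k+1}\,n^{t/2}$.

For the second function in (7), Cauchy's inequality on $|z|=A$ gives $R(z)=\sum_{m\le d}R_m(z/A)^m$ with $|R_m|\le C^d=n^{o(1)}$. With $(k)_m=m!\binom km$, one has $r_k=\sum_mR_mA^{-m}(k)_m$. Put $\bar r_k=C^d\sum_{m\le d}A^{-m}(k)_m$. Since $(k)_m\le d^m2^k$, we get $\bar r_k\le n^{t+o(1)}2^k$. Therefore

$$Z\le n^{t+o(1)}8^Y,\qquad Z^2\le n^{t+o(1)}\bar r_Y32^Y.$$

Both claims follow from $E(Y)_mx^Y=(\lambda x)^me^{\lambda(x-1)}$ and $A+d=o(\log n)$. $\square$

Let $\psi(0)=\psi'(0)=0$ and $\psi''(z)=(1-R(z))/z$, and put

$$\alpha(k)=\sum_{i=1}^k\frac{1-r_i}i,\qquad\beta(k)=\sum_{i=0}^{k-1}(1-r_i).$$

For $g$ of at most exponential growth, $\lambda Eg(Y+1)=EYg(Y)$ (Hudson, 1978), and

$$\frac{d}{d\lambda}Eg(Y)=E\{g(Y+1)-g(Y)\}=\lambda^{-1}\operatorname{Cov}(Y,g(Y)).$$

These identities give

$$E\alpha(Y)=\psi'(\lambda),\qquad E\beta(Y)=\lambda\psi'(\lambda)-\psi(\lambda),\qquad\operatorname{Cov}(Y,\alpha(Y))=1-R(\lambda).\tag{9}$$

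For (7), let $\phi$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $\phi=\psi$ on $[a,A]$ and $\phi''(z)=1/z$ elsewhere. For (8), let $\phi=\psi$. The Bregman divergence $D(x,\lambda)=\phi(x)-\phi(\lambda)-\phi'(\lambda)(x-\lambda)$ satisfies

$$|D(x,\lambda)-l(x,\lambda)|\le\epsilon\,l(x,\lambda),\qquad x\ge0,\quad a\le\lambda\le A.\tag{10}$$

To see this, compare $D=\int_\lambda^x(x-z)\phi''(z)\,dz$ with $l=\int_\lambda^x(x-z)z^{-1}dz$. For (7), the claim is immediate. For (8), the bound $|J_0(w)|\le\sqrt{2/(\pi w)}$, $w>0$, gives $|R(z)|\le\pi^{-1/2}(\tau z)^{-1/4}$, which settles the case $x\ge\lambda$. If $x<\lambda$, this decreasing majorant is integrated against the increasing weight $1-x/z$. Its weighted average on $[x,\lambda]$ is then at most its plain average on $[0,\lambda]$, which is less than $(\tau\lambda)^{-1/4}$.

The proposed estimator of $L(h)$ is

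$$\hat L(h)=\sum_j\Big\{\phi(\hat f_j)-\hat f_j\,\alpha(y_j)+\beta(y_j)+W_{jj}(1-r_{y_j})\Big\}.\tag{11}$$

No counts are lumped. Let $\hat h$ be any index with $\hat L(\hat h)\le\inf_h\hat L(h)+1$.

**Theorem 1.** *Let $0<t<1$, let the family be regular, and let $R$ be given by (7) or (8). Then $|E\hat L(h)-EL(h)|\le\epsilon EL(h)$. There is a random variable $\xi\prec n^{(1+t)/2}$, not depending on $h$, such that*

$$\big(|\hat L(h)-\xi-L(h)|-\epsilon L(h)\big)_+\prec n^{t/2}L(h)^{1/2}+n^t.\tag{12}$$

*If $\limsup\epsilon<1$ and $\theta>t$, then, for some $\delta>0$ and with high probability,*

$$L(\hat h)\le\Big(\frac{1+\epsilon}{1-\epsilon}+n^{-\delta}\Big)L^*+n^\theta.\tag{13}$$

**Proof.** Put $\zeta_j=\alpha(y_j)-\psi'(f_j)$ and $\xi=\sum_j\{\beta(y_j)-E\beta(y_j)-f_j\zeta_j\}$. Using (9) and $\hat f=f+b+We$, one obtains

$$\hat L(h)-\sum_jD(\hat f_j,f_j)=\xi-b^T\zeta-(\zeta^TWe-E\zeta^TWe)-\sum_jW_{jj}\{r_{y_j}-R(f_j)\}.$$

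Every term on the right is centred, so (10) gives the bound on the bias.

Since $|\alpha(k)|,|\beta(k)|\le2k\bar r_k$, Lemma 3 allows us to apply Lemma 1 to each term, with $v=n^{t/2}$. This gives $\xi\prec n^{(1+t)/2}$. As $|b|_\infty\le2A$ and $|W|_*\le1$, the other terms are $\prec n^{t/2}Q^{1/2}+n^t$. Lemma 2 and (10) yield (12).

Finally, $n^\delta(n^{t/2}L^{1/2}+n^t)\le n^{-2\delta}L+2n^{t+4\delta}$. Because $\xi$ cancels in comparisons, with high probability

$$(1-\epsilon-n^{-2\delta})L(\hat h)\le(1+\epsilon+n^{-2\delta})L^*+5n^{t+4\delta}.$$

Take $4\delta<\theta-t$. $\square$

### 2.3. A refinement for kernel estimators

For the kernel family and $t<1/2$, a second step removes the restriction $\theta>t$. It uses a weighted version of the criterion of Mallows (1973).

Fix $\kappa$ with $0<5\kappa<1/2-t$. Divide the circle into arcs $I$ with lengths between $\sqrt n$ and $3\sqrt n$. Let $\bar y_I$ and $\bar f_I$ be the averages over $I$, written also as $\bar y_j$ and $\bar f_j$ for $j\in I$. Put

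$$\hat H=\Big\{h:\max_j|\hat f^h_j-\bar y_j|\le n^{-\kappa}\Big\},\qquad\tilde L(h)=\sum_j\frac{(\hat f^h_j-y_j)^2+2w_0y_j}{2\bar y_j}.$$

If $\hat h\in\hat H$ and all $\bar y_j$ are positive, let $\tilde h$ minimize $\tilde L$ over $\hat H$ to within $1$. Otherwise, let $\tilde h=\hat h$.

**Theorem 2.** *For the kernel family, let $0<t<1/2$ and $\limsup\epsilon<1$. Then, for every $\theta>0$, there is $\delta>0$ such that $\tilde h$ satisfies (13) with high probability.*

**Proof.** By Lemma 1, $\bar y_I-\bar f_I\prec n^{-1/4}$, so we may assume that $\bar y_I-n^{-\kappa}\ge a/2$ for all $I$. By (5) and Lemma 2, $nw_0\prec1+L(h)$. The oscillation of $\hat f$ on $I$ is thus at most $6\sqrt n\,w_0\max_jy_j\prec n^{-1/2}(1+L(h))$. The average of $\hat f-f$ over $I$ is $\prec n^{-1/4}L(h)^{1/2}$. Consequently, with high probability,

$$L(h)\le n^{1/2-3\kappa}\quad\text{implies}\quad h\in\hat H.\tag{14}$$

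Up to a term that does not depend on $h$,

$$\tilde L(h)=\sum_j\frac{(\hat f_j-f_j)^2}{2\bar y_j}-\sum_I\frac{Z_I}{\bar y_I},\qquad Z_I=\sum_{j\in I}\big\{(b_j-w_0)e_j+e_j(We)_j-w_0f_j\big\}.$$

Lemma 1 gives $\sum_IZ_I/\bar f_I\prec1+Q^{1/2}$ and $Z_I\prec Q_I^{1/2}+n^{-1}$, where $Q_I=\sum_{j\in I}(b_j^2+\sum_mw_m^2)$. There are at most $\sqrt n$ arcs and $\sum_IQ_I=Q$, so $\sum_I|Z_I|\prec1+n^{1/4}Q^{1/2}$. Since $1/\bar y_I-1/\bar f_I\prec n^{-1/4}$, it follows that $\sum_IZ_I/\bar y_I\prec(1+L(h))^{1/2}$.

The function $F_j(x)=l(x,f_j)-(x-f_j)^2/(2\bar y_j)$ has derivative $\int_{f_j}^x(1/z-1/\bar y_j)\,dz$. Let $x,x'$ be within $n^{-\kappa}$ of $\bar y_j$, and put $\chi=\max(|x-f_j|,|x'-f_j|)$. Then $|x-x'|\le2\min(\chi,n^{-\kappa})$, and

$$|F_j(x)-F_j(x')|\le4a^{-2}\chi(\chi+n^{-\kappa})|x-x'|\le16a^{-2}n^{-\kappa}\chi^2.$$

Together with Lemma 2, this shows that, for $h,h'\in\hat H$ and $\Sigma=1+L(h)+L(h')$,

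$$\tilde L(h)-\tilde L(h')-L(h)+L(h')\prec n^{-\kappa}\Sigma+\Sigma^{1/2}.$$

Hence, for a small $\delta>0$ and with high probability, $\hat h\in\hat H$ implies

$$L(\tilde h)\le(1+n^{-\delta})\inf_{h\in\hat H}L(h)+n^\theta.\tag{15}$$

By Theorem 1, $\hat h$ satisfies (13) with the remainder $n^{1/2-5\kappa}$. If $L^*\ge n^{1/2-4\kappa}$, this remainder is at most $n^{-\kappa}L^*$. The claim then follows, because either $\tilde h=\hat h$ or (15) applies. Otherwise $L(\hat h)\le n^{1/2-3\kappa}$. By (14), $\hat h\in\hat H$ and $\inf_{\hat H}L=L^*$, so (15) again proves the claim. $\square$

### 2.4. Indistinguishable priors

The lower bounds rest on two distributions with equal means, almost equal Poisson mixtures and different logarithmic means. Now let $t>0$ be arbitrary and $s=s_n(t)$. Put $u=a+1/\tau$ in the wide case and $u=a+A/d^2$ in the narrow case. Then $u=o(\log n)$ and $\limsup u/A<1$. For a signed measure $\nu$, write $\nu[k]=\int e^{-\lambda}\lambda^k/k!\,d\nu$, and let $|\nu|$ be its variation measure.

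**Lemma 4.** *There are probability measures $\sigma_0,\sigma_1$ on $[a,A]$ with the following properties.*

*(a) They have a common mean $\bar\sigma\le Cu$, and $\int|\log(\lambda/u)|\,d\sigma_0\le C$.*

*(b) The squared Hellinger distance between $\sigma_0[\cdot]$ and $\sigma_1[\cdot]$ is at most $n^{-t+o(1)}$.*

*(c) The gap $G=\int\log\lambda\,d(\sigma_0-\sigma_1)$ tends to infinity if $s\to0$, is at least a positive constant if $s$ is bounded, and is at least $e^{-(2+o(1))s}$ if $s\to\infty$.*

**Proof.** We construct, on $[a,A]$, a positive measure $\eta$ and a signed measure $\nu$ with a unit atom at $a$. They will satisfy $\int d\nu=\int\lambda\,d\nu=0$ and

$$\int\Big(1+\frac\lambda u\Big)d(|\nu|+\eta)+\int_{\lambda>a}\Big|\log\frac\lambda u\Big|\,d(|\nu|+\eta)\le C,\qquad\sum_k\frac{\nu[k]^2}{(|\nu|+\eta)[k]}\le n^{-t+o(1)},\tag{16}$$

and $\eta$ will have no atom at $a$. Let $\sigma_0$ and $\sigma_1$ be the normalizations of $|\nu|-\nu+\eta$ and $|\nu|+\nu+\eta$, whose common mass lies in $[1,C]$. As $\sigma_0$ has no atom at $a$, (16) gives (a) and (b). Moreover, $G$ is of the order of $-\int\log\lambda\,d\nu$.

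Fix a smooth probability density $\rho$ that is positive exactly on $(1,2)$.

*Wide case.* Put $\Phi(z)=\int J_0(2\sqrt{xz})\rho(x)\,dx$. Then $\Phi(0)=1$, and $\Phi(|\omega|^2/4)$, $\omega\in\mathbb R^2$, is the Fourier transform of the smooth, compactly supported function $\pi^{-1}\rho(|\cdot|^2)$. Hence $\Phi'$ is bounded on $[0,\infty)$ and decreases faster than any power. Let $B=\min(A,\log^2n)$ and $\gamma=\sqrt{(\log n)/B}$, so that $\gamma\to0$ and $\gamma B/\log n\to\infty$. Define

$$\nu_0(d\lambda)=\delta_a(d\lambda)+\tau\,\Phi'(\tau(\lambda-a))\,e^{-\gamma(\lambda-a)}I_{\{\lambda>a\}}\,d\lambda.$$

From $\int_0^\infty e^{-qz}J_0(2\sqrt{xz})\,dz=q^{-1}e^{-x/q}$ and integration by parts,

$$F(p):=\int e^{-p\lambda}d\nu_0=e^{-ap}\int e^{-x\tau/(p+\gamma)}\rho(x)\,dx,\qquad\operatorname{Re}p>-\gamma.$$

Call a quantity negligible if it decreases faster than any power of $n$. The numbers $F(0)$ and $F'(0)$ are negligible, and so are the mass and first moment of $|\nu_0|$ on $(B/2,\infty)$. Obtain $\nu$ by restricting $\nu_0$ to $[a,B/2]$ and adding negligible multiples of $\delta_u$ and $\delta_{2u}$ that make the mass and first moment zero. Let $\eta$ have density $u/B^2$ on $[u,B]$. For $\lambda=a+z/\tau$, the ratio $\lambda/u$ lies between $1$ and $z$. The first bound in (16) therefore follows from the decay of $\Phi'$.

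The generating function of $\nu_0[\cdot]$ is $F(1-z)$. On $|z|=1$ one has $\operatorname{Re}\{1/(1-z+\gamma)\}\ge1/(2+\gamma)$. Hence $|\nu_0[k]|\le e^{-\tau/(2+\gamma)}$ and $|\nu[k]|\le n^{-t/2+o(1)}$. For $k\le B-1$, integration over the unit interval starting at $\max(k,u)$ gives

$$\eta[k]\ge uB^{-2}e^{-u-2}(k+1)^{-1/2}\ge n^{-o(1)}.$$

The terms with $k>B-1$ in (16) add up to at most $\sum_{k>B-1}|\nu|[k]\le Ce^{-cB}$, by the Poisson tail bound. This proves the second bound in (16).

By Frullani's formula, $-\int\log\lambda\,d\nu_0=\int_0^\infty\{F(p)-F(0)e^{-p}\}\,dp/p$. On $[0,1]$, $|F|+|F'|\le n^{-t+o(1)}$. For $p\ge1$, replacing $\gamma$ by zero decreases $F(p)$. Also $\int_0^1e^{-\tau/p}dp/p\le n^{-t}$. After the substitution $p=z\sqrt{\tau/a}$, we get

$$-\int\log\lambda\,d\nu\ge\int\rho(x)\int_0^\infty e^{-s(z+x/z)}\frac{dz}z\,dx-n^{-t+o(1)}.$$

The double integral is positive and decreasing in $s$, diverges as $s\to0$, and equals $e^{-(2+o(1))s}$ as $s\to\infty$. Since $s=o(\log n)$, it dominates the last term, and (c) follows.

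*Narrow case.* For $|\varphi|\le\pi$, put

$$\lambda(\varphi)=a+(A-a)\sin^2(\varphi/2)=\tfrac14(\sqrt A+\sqrt a)^2\,|1-e^{-2s/d}e^{i\varphi}|^2.$$

Let $\chi(x)=\int_{|x|}^\infty\rho$ and $V(\varphi)=(2\pi)^{-1}\sum_{k\in\mathbb Z}\chi(k/d)e^{ik\varphi}$. By Poisson summation, $|V(\varphi)|\le Cd(1+d|\varphi|)^{-4}$. Let $\nu$ be the image of $\delta_0-V(\varphi)\,d\varphi$ under $\lambda(\cdot)$, and let $\eta=(u/A)\delta_A$. Up to constant factors, $\lambda(\varphi)/u$ lies between $1$ and $d^2\varphi^2$, which gives the first bound in (16).

As $\chi=1$ on $[-1,1]$, the measure $\nu$ annihilates polynomials of degree at most $d$. Therefore

$$\sum_k\frac{\nu[k]^2}{\delta_A[k]}=\iint e^{(\lambda-A)(\lambda'-A)/A}\,d\nu\,d\nu\le C\sum_{m>d}\frac{A^m}{m!}\le n^{-t+o(1)},$$

and the second bound in (16) follows. Finally, the Fourier series of $\log\lambda(\varphi)$ gives

$$-\int\log\lambda\,d\nu=2\sum_{k\ge1}\frac{1-\chi(k/d)}ke^{-2sk/d}\ge2\int\rho(x)\int_{x+1/d}^\infty e^{-2sz}\frac{dz}z\,dx.$$

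Since $d\to\infty$, this implies (c). $\square$

Return to the kernel family, and let the $f_j\in[a,A]$ be independent random variables. Put $m_j=Ef_j$, $\ell_j=E\log f_j$, $M=W_hm$ and

$$\Lambda(h)=\sum_j\{m_j-M_j+M_j(\log M_j-\ell_j)\}.$$

By Jensen's inequality, $\Lambda\ge0$. In the next lemma, probabilities refer to the joint law of $f$ and $y$.

**Lemma 5.** *For $nh\ge\sqrt n$, one has $L(h)-\Lambda(h)\prec\sqrt n$. If at most $n^{1-c}$ of the $f_j$ are non-degenerate, then $(\Lambda(h)-L(h))_+\prec\sqrt n$ for all $h$.*

**Proof.** Here put $e=y-m$ and $\zeta_j=\log f_j-\ell_j$. Then

$$L-\Lambda=\sum_jl(\hat f_j,M_j)-\zeta^TWe+\Big\{\sum_j(f_j-m_j)+(\log M-\ell)^TWe-M^T\zeta\Big\}.$$

By Lemma 1 with $v=1$, the expression in braces is $\prec\sqrt n$. So are the deviations of $\zeta^TWe$ and $|We|^2$ from their means. By (5), $E|We|^2=n^{1+o(1)}w_0$. Also $|E\zeta^TWe|\le n^{o(1)}n'w_0$, where $n'$ is the number of non-degenerate $f_j$. By (6),

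$$|We|^2\prec\sum_jl(\hat f_j,M_j)\le|We|^2/a.$$

If $nh\ge\sqrt n$, all terms are thus $\prec\sqrt n$. If $n'\le n^{1-c}$, the first sum exceeds $|E\zeta^TWe|$ up to an error $\prec\sqrt n$, which proves the second claim. $\square$

### 2.5. The threshold

We can now prove the main result.

**Theorem 3.** *Assume (2), with a wide or a narrow range. Let $0<\theta<1$, $\vartheta=\max(\theta,1/2)$ and $s_n=s_n(\vartheta)$.*

*(i) If $s_n\to\infty$, then $\mathcal E_n(\theta)=\exp\{-(2+o(1))s_n\}$.*

*(ii) If $s_n\to s_\infty\in(0,\infty)$, then $0<\liminf\mathcal E_n(\theta)\le\limsup\mathcal E_n(\theta)\le1/\sinh^2s_\infty$.*

*(iii) If $s_n\to0$, then $\mathcal E_n(\theta)\to\infty$.*

**Proof.** The ratio $s_n(t)/s_n$ tends to $\sqrt{t/\vartheta}$ in the wide case and to $t/\vartheta$ in the narrow case. For (7), $(1+\epsilon)/(1-\epsilon)=1+1/\sinh^2s_n(t)$. In cases (i) and (ii), Theorems 1 and 2 therefore give

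$$\mathcal E_n(\theta)\le1/\sinh^2s_n(t)+n^{-\delta}$$

for every $t<\vartheta$ and some $\delta=\delta(t)>0$. Since $s_n=o(\log n)$, the upper bounds follow by letting $t\uparrow\vartheta$.

*Reduction to two priors.* Fix $t>\vartheta$, take $\sigma_0,\sigma_1$ from Lemma 4, and choose a new $\kappa$ with $\vartheta<1/2+5\kappa<\min(t,1)$. Put

$$N_i=\lceil\sqrt n\rceil\lceil n^\kappa\rceil^i,\qquad N=N_5,\qquad h_0=N_0/n,\qquad h_1=N_4/n.$$

We write $\approx$ for equality up to $O(Nn^{-c})$, uniformly in $h$. In all three cases such errors are $o(Nu\min(1,G))$.

We use two product priors, indexed by $i=0,1$. Outside a set of $O(N)$ coordinates they are degenerate and equal. On that set, their factors are the equal mixtures of a common measure with $\sigma_0$ under one prior and with $\sigma_1$ under the other. By Lemma 4(b), convexity and subadditivity, the squared Hellinger distance between the two laws of $y$ is at most $Nn^{-t+o(1)}\to0$.

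Let $\Lambda_i$ correspond to prior $i$, and let a selector $\hat h$ satisfy (3). By Lemma 5, the inequality

$$\Lambda_i(\hat h)\le(1+\varepsilon)\{\Lambda_i(h_i)+O(Nn^{-c})\}$$

holds with probability at least $3/4-o(1)$ under prior $i$. These two events depend only on $y$, and the total variation distance between its two laws tends to zero. Hence the events intersect, and

$$\inf_h\{\Lambda_0(h)+\Lambda_1(h)\}\le(1+\mathcal E_n(\theta))\{\Lambda_0(h_0)+\Lambda_1(h_1)+O(Nn^{-c})\}.\tag{17}$$

For $i=1,3$, call a bounded vector $q$ a *pattern of scale $N_i$* if it vanishes outside an arc of length $O(N)$, is constant on consecutive blocks of length $N_i$ in that arc, and has sum zero and partial sums $O(N_i)$. Such a vector has $O(N/N_i)$ jumps, so $|W_hq-q|_1=O(nhN/N_i)$. Summation by parts and (5) give $|W_hq|_1=O(w_0NN_i)$. Thus

$$|W_hq-q|_1\approx0\ \text{ if }nh\le N_{i-1},\qquad|W_hq|_1\approx0\ \text{ if }nh\ge N_{i+1}.\tag{18}$$

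Moreover, for every $h$, the sum of $W_hq$ over any arc is $O(N_i)\approx0$.

*Lower bounds in (i) and (ii).* Fix $c_0>1$ with $c_0^2u\le A$. On an arc $\mathcal J$ of length $2N$, let $q_j=\pm1$ alternate on blocks of length $N_3$, and let $q_j=0$ elsewhere. Under prior $i$, give $f_j$, $j\in\mathcal J$, the law

$$\tfrac12\sigma_i+\tfrac14(\delta_u+\delta_{c_0^2u})\ \text{ if }q_j=1,\qquad\tfrac12\sigma_{1-i}+\tfrac12\delta_{c_0u}\ \text{ if }q_j=-1.\tag{19}$$

On $\mathcal J$ one then has $m_j=\mu+\mu_1q_j$ and $\ell_j=\bar\ell+(-1)^iq_jG/4$. Here $\mu_1=(c_0-1)^2u/8$, the numbers $\mu\pm\mu_1\asymp u$ belong to $[a,A]$, and $\bar\ell=\log u-G/4+O(1)$. Put

$$\Gamma^*=\sum_{j\in\mathcal J}l(\mu+\mu_1q_j,\mu)\asymp Nu.$$

The tie is created on a second arc $\mathcal I$, at distance at least $N$ from $\mathcal J$. Let $p_j=\pm1$ alternate there on an even number of blocks of length $N_1$, with $p_j=0$ elsewhere. Choose the number of blocks so that $\sum_{\mathcal I}l(\mu,\mu+\mu_1p_j)=\Gamma^*+O(N_1u)$. The length of $\mathcal I$ is then of order $N$. Outside $\mathcal J$, set $f_j=\mu+\mu_1p_j$. Now $M=\mu+\mu_1W_h(p+q)$, and

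$$\Lambda_i(h)=\Gamma(h)+(\log\mu-\bar\ell)\sum_{j\in\mathcal J}M_j-(-1)^i\frac G4\,q^TM,\qquad\Gamma(h)=\sum_jl(M_j,\mu+\mu_1p_j).$$

The terms of $\Gamma$ are non-negative and uniformly Lipschitz in $M_j\in[\mu-\mu_1,\mu+\mu_1]$. We apply (18) in three ranges.

- If $nh\le N_2$, then $W_hp=0$ on $\mathcal J$, and the terms with $j\in\mathcal J$ add up to $\approx\Gamma^*$.
- If $N_2\le nh\le N_4$, then $W_hq=0$ on $\mathcal I$, and the terms with $j\in\mathcal I$ add up to $\approx\Gamma^*$.
- If $nh\ge N_4$, then $|M-\mu|_1\approx0$, so that $\Gamma(h)\approx\Gamma^*$ and $q^TM\approx0$. This includes $h=h_1$.

For $h=h_0$ one has $|M-m|_1\approx0$, so that $\Gamma(h_0)\approx\Gamma^*$ and $q^TM\approx2N\mu_1$. For every $h$, $\sum_{\mathcal J}M_j\approx2N\mu$. With $\Lambda^*=\Gamma^*+2N\mu(\log\mu-\bar\ell)=O(Nu(1+G))$, we obtain

$$\inf_h\{\Lambda_0(h)+\Lambda_1(h)\}\ge2\Lambda^*-O(Nn^{-c}),\qquad\Lambda_0(h_0)+\Lambda_1(h_1)\approx2\Lambda^*-GN\mu_1/2.$$

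By (17), $\mathcal E_n(\theta)\ge cG/(1+G)$. Lemma 4(c) gives the lower bound in (ii) and, on letting $t\downarrow\vartheta$, the one in (i).

*Proof of (iii).* Here $G\to\infty$ and $u/A\to0$. Fix an integer $k\ge2$. Divide an arc $\mathcal J$ of length $kN$ into blocks of length $N_3$. Let $\mathcal J_1$ be the union of every $k$th block, and $\mathcal J_0=\mathcal J\setminus\mathcal J_1$. Put $x_j=u$ on $\mathcal J_0$ and $x_j=(1+k^2)u$ on $\mathcal J_1$. Under prior $i$, give $f_j$ the law $(\sigma_1+\delta_{x_j})/2$ on $\mathcal J_i$ and $(\sigma_0+\delta_{x_j})/2$ on $\mathcal J_{1-i}$. Outside $\mathcal J$, set $f_j=\mu:=(\bar\sigma+(k+1)u)/2$.

The vector $(m-\mu)/u$ is a pattern of scale $N_3$. On $\mathcal J$ one has $\ell_j=\log u-(G/2)I_{\{j\in\mathcal J_i\}}+O_k(1)$. By (6), the coordinates outside $\mathcal J$ contribute at most $|m-\mu|^2/\mu=O_k(Nu)$ to $\Lambda_i$. Therefore

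$$\Lambda_i(h)=\frac G2\sum_{j\in\mathcal J_i}M_j+O_k(Nu).$$

For every $h$, $\sum_{\mathcal J}M_j\approx kN\mu\ge k^2Nu/2$. By (18), $\sum_{\mathcal J_0}M_j\approx(k-1)N(\bar\sigma+u)/2$ at $h_0$, and $\sum_{\mathcal J_1}M_j\approx N\mu$ at $h_1$. Both are at most $CkNu$, with $C$ independent of $k$. Since $G\to\infty$, (17) gives $\liminf(1+\mathcal E_n(\theta))\ge ck$. As $k$ is arbitrary, (iii) follows. $\square$

The same condition settles the question of consistency.

**Theorem 4.** *Assume (2), with a wide or a narrow range, and let $1/2<\theta<1$. An estimator $\hat\Delta$ such that, uniformly in $f\in[a,A]^n$,*

$$\sup_{h:\ \Delta(h)\ge n^{\theta-1}}\frac{|\hat\Delta(h)-\Delta(h)|}{\Delta(h)}\xrightarrow{P}0$$

*exists if and only if $s_n(1)\to\infty$. The supremum over the empty set is zero.*

**Proof.** If $s_n(1)\to\infty$, take $\hat\Delta=\hat L/n$, with (7) and $t<2\theta-1$, and apply (12).

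Otherwise, $s_n(2)$ is bounded along a subsequence. Use Lemma 4 with $t=2$, and under prior $i$ let all the $f_j$ be independent with the first law in (19). The total variation distance between the two laws of $y$ tends to zero. The two laws of $f_j$ have a common mean $m\asymp u$, and logarithmic means $\ell^{(0)}$ and $\ell^{(1)}=\ell^{(0)}-G/2$. Jensen's inequality and Lemma 4(a) give

$$0<\tfrac12\log\frac{1+c_0^2}{2c_0}\le\log m-\ell^{(0)}\le C.$$

Hence $\Lambda_i=nm(\log m-\ell^{(i)})\ge n^{1-o(1)}$ and $\Lambda_1/\Lambda_0\ge1+c$. By Lemma 5, $L(1/2)/\Lambda_i\to1$ in probability under prior $i$. An estimator with the stated property would thus distinguish the two laws of $y$ with vanishing error, which is impossible. $\square$

Note that, with the choice (8), the selectors $\hat h$ and $\tilde h$ use neither $a$ nor $A$, and their leading constant tends to one whenever $a\log n\to\infty$. In the wide case, the threshold is therefore reached without knowledge of the bounds.

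In particular, let $f_j=f(j/n)$ for a fixed positive, continuous, non-constant function on the circle. Its Fourier coefficient is non-zero at some $k\ne0$. For $nh\ge\sqrt n$ this gives

$$|b|^2\ge cn\Big\{\sum_mw_m\big(1-\cos(2\pi km/n)\big)\Big\}^2\ge cnh^4.$$

By (5), $Q\ge cn^{1/5}$ for all $h$, and Lemma 2 yields $n^{1/5}\prec L^*$. Theorem 1, with (8) and $t<\theta<1/5$, then shows that $\Delta(\hat h)/\inf_h\Delta(h)\to1$ in probability, where the infimum is over all $0<h\le1/2$.
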